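\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\Seg}{\mathsf{Seg}}
\newcommand{\xout}{x_{\mathrm{out}}}

\begin{document}
\title{Beyond $\epsilon^{-3}$: A Decentralized Multilevel Method for Nonconvex-PL Minimax Problems of Fixed Primal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax problems that are nonconvex in the primal variable and satisfy the Polyak-{\L}ojasiewicz (PL) condition in the dual variable arise in adversarial and robust learning, often with data spread over a network. The best known methods use order $\epsilon^{-3}$ stochastic gradients to reach an $\epsilon$-stationary point. This rate is regarded as optimal, but the known lower bounds let the dimension grow as $\epsilon\to0$. We show that the exponent $3$ can be lowered in every dimension, provided that the minimum is attained. Our decentralized multilevel-search gradient descent ascent (DMS-GDA) method has gradient complexity $\tilde O(\epsilon^{-\max\{2,\,3d/(d+2)\}})$, where $d$ is the primal dimension. The dual dimension is arbitrary, and the hidden constants depend on neither dimension. Under mean-squared smoothness, we prove that this exponent is optimal among randomized algorithms for $d\le4$ and for every $d\ge42$. We also prove that if only the initial gap is bounded, rather than the distance to a solution, then $\Omega(\epsilon^{-3})$ gradients are necessary already in dimension $42$.
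\end{abstract}

\section{Introduction}
Adversarial training and distributionally robust learning lead to minimax problems, and their data are often held by clients that can talk only to their neighbors. We study $m$ such clients on a graph $\mathcal G$, who want to solve
\begin{align}\label{eq:1}
\min_{x\in\R^d}\max_{y\in\R^p}\ f(x,y)=\frac1m\sum_{i=1}^m f^i(x,y),\qquad f^i(x,y)=\E_{\xi^i\sim\mathcal D^i}[f^i(x,y;\xi^i)].
\end{align}
The distributions $\mathcal D^i$ may differ arbitrarily. The function $f$ may be nonconvex in $x$ and nonconcave in $y$, but it satisfies the PL condition in $y$. With $F(x)=\max_yf(x,y)$, the goal is an $\epsilon$-stationary solution, that is, a random point $x$ with $\E\|\nabla F(x)\|\le\epsilon$.

\begin{table}[h]
\centering
\caption{Dependence on $\epsilon$ of the gradient complexity of decentralized stochastic minimax methods. The constants in the first four rows depend on the initial gap. Those in the last two rows depend on the initial distance to a solution.}\label{tab:1}
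\smallskip
\begin{tabular}{c|c|c|c}\hline
Algorithm & Reference & Gradient complexity & $f(x,\cdot)$\\\hline
DM-HSGD & \cite{xian} & $O(\epsilon^{-3})$ & Strongly concave\\
DREAM & \cite{dream} & $O(\epsilon^{-3})$ & Strongly concave\\
DM-GDA & \cite{huang} & $O(\epsilon^{-3})$ & PL\\
DAMA & \cite{dama} & $O(\epsilon^{-3})$ & PL\\\hline
DMS-GDA (every $d$) & Theorem~\ref{th:1} & $\tilde O(\epsilon^{-\max\{2,\,3d/(d+2)\}})$ & PL\\
Lower bound ($d\le4$, $d\ge42$) & Theorem~\ref{th:2} & $\Omega(\epsilon^{-\max\{2,\,3d/(d+2)\}})$ & PL\\\hline
\end{tabular}
\end{table}

For a single client, variance reduction gives complexity $O(\epsilon^{-3})$ under strong concavity \cite{sreda} and under PL-type conditions \cite{khan}. Recent work has sharpened the dependence on the condition number $\kappa$. In the strongly concave case, the order $\kappa^{3/2}\epsilon^{-3}$ is sufficient for Moreau-envelope stationarity \cite{spde} and necessary for zero-respecting methods \cite{zwy}. The instances of \cite{zwy} have dimension growing with $1/\epsilon$, and that paper asks whether comparable bounds hold in fixed dimension.

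For several clients, Huang and Chen \cite{huang} introduced DM-GDA for Problem~\eqref{eq:1}. Their main theorem gives the rate $O(T^{-1/3})$ after $T$ iterations, hence gradient complexity $O(\epsilon^{-3})$. They call this near-optimal in view of the high-dimensional lower bound of \cite{arjevani}. Later work \cite{dama} improves the dependence on the network and keeps the exponent $3$.

Any given instance of \eqref{eq:1} has a fixed dimension, however. We use this to lower the exponent (see Table~\ref{tab:1}). Our contributions are as follows.
\begin{itemize}
\item[(1)] We propose DMS-GDA. It first compares the values of $F$ on a hierarchy of primal nets, using stochastic gradients only. It then runs a variance-reduced descent ascent from the best point found. The dual space is never discretized.
\item[(2)] We prove that its gradient complexity is $\tilde O(\epsilon^{-\max\{2,\,3d/(d+2)\}})$ whenever $F$ has a minimizer. Another tuning beats $\epsilon^{-3}$ gradients and $\epsilon^{-2}$ communication rounds simultaneously.
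\item[(3)] We prove a matching lower bound for $d\le4$ and $d\ge42$. We also prove an $\Omega(\epsilon^{-3})$ bound in fixed dimension when only the initial gap is bounded. This answers the question of \cite{zwy} as far as the dependence on $\epsilon$ is concerned.
\end{itemize}
The existence of a minimizer is the one hypothesis that we add to those of \cite{huang}. By (3), a bound in terms of the initial gap alone cannot have a better exponent under mean-squared smoothness.

\section{Related Works}
We discuss minimization first and minimax problems second, and indicate which ideas we borrow.

\subsection{Nonconvex Minimization}
Dimension-free lower bounds for stationary points are due to \cite{carmon} for exact gradients and to \cite{arjevani} for stochastic ones. The $\epsilon^{-3}$ bound is attained by SPIDER \cite{spider} and, up to logarithms, by nested variance reduction \cite{snvrg}. In fixed dimension, with exact values and gradients on a cube, Vavasis \cite{vavasis} obtained $O(\epsilon^{-2d/(d+2)})$ queries by starting a descent from the best point of a grid. His method is the closest precursor of ours, and we take the two-phase plan from it. Sharper results for exact oracles in very low dimension appear in \cite{bubeck,chewi,hollender}.

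The new difficulty is to run the grid phase without function values, with noisy gradients, and with an inner maximization behind every grid point. We handle it with the sample allocation of multilevel Monte Carlo \cite{heinrich}. Our descent phase uses dyadic gradient differences, in the spirit of \cite{snvrg,arora}.

Our lower bound uses four known ideas: a hidden path \cite{aldous,vavasis}, a global minimum hidden in a small bump \cite{carmon}, information that is revealed with small probability \cite{arjevani}, and randomized telescoping \cite{rhee}. To our knowledge, the construction that combines them in fixed dimension is new.

\subsection{Decentralized Minimax Optimization}
Under strong concavity, DM-HSGD \cite{xian} has gradient complexity $O(\epsilon^{-3})$. DREAM \cite{dream} and DGDA-VR \cite{dgdavr} reach the same order with $O(\epsilon^{-2})$ communication rounds. Under the PL condition, DM-GDA \cite{huang} was followed by DAMA \cite{dama}, whose leading cost per client is $O(\kappa^3\epsilon^{-3}/m)$. For exact gradients, Pan and Li \cite{panli} proved a high-dimensional lower bound of $\Omega(\kappa\epsilon^{-2})$ for nonconvex-PL problems. None of these bounds improves when $d$ is fixed.

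\section{Preliminaries}
\subsection{Notations}
We write $q=(x,y)$, and $g_x,g_y$ for the two blocks of $g\in\R^{d+p}$. Norms are Euclidean. Let $Y^*(x)=\arg\max_yf(x,y)$ and $H(x,y)=F(x)-f(x,y)\ge0$. All clients start from $q_0=(x_0,y_0)$. In one communication round, a client may send one vector of $\R^{d+p}$ to each neighbor.

\subsection{Mild Assumptions}
\begin{assumption}\label{as:1}
The graph $\mathcal G$ is undirected and connected.
\end{assumption}
\begin{assumption}\label{as:2}
For all $i,q,q'$, we have $\E\|\nabla f^i(q;\xi^i)-\nabla f^i(q';\xi^i)\|^2\le L^2\|q-q'\|^2$.
\end{assumption}
\begin{assumption}\label{as:3}
All samples are independent. For all $i$ and $q$, we have $\E\nabla f^i(q;\xi^i)=\nabla f^i(q)$ and $\E\|\nabla f^i(q;\xi^i)-\nabla f^i(q)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:4}
Each $Y^*(x)$ is nonempty, and $\|\nabla_yf(q)\|^2\ge2\mu H(q)$ for all $q$, where $0<\mu\le L$. We put $\kappa=L/\mu$.
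\end{assumption}
\begin{assumption}\label{as:5}
$F$ attains its minimum $F^*$ at some $x^*$. The number $D\ge1$ satisfies $\|x_0-x^*\|\le D$ and $\dist(y_0,Y^*(x_0))\le D$.
\end{assumption}

Assumptions~\ref{as:1}--\ref{as:4} follow from those of \cite{huang}, up to constant factors in $L$ and $\sigma$. Assumption~\ref{as:2} is weaker than the smoothness of every sample required there. Together with Assumption~\ref{as:3}, it makes $\nabla f$ $L$-Lipschitz. Assumption~\ref{as:5} holds for some $D$ whenever \eqref{eq:1} has a solution, and $D$ need not be known (Remark~\ref{re:2}).

By Assumption~\ref{as:1}, the clients can average one vector each, exactly, in at most $2\diam(\mathcal G)$ rounds. They add the vectors up a breadth-first spanning tree and send the result back down, as in \cite{scaman}. All clients therefore hold the same iterates.

\subsection{Useful Lemmas}
\begin{lemma}\label{lem:1}
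Under Assumptions~\ref{as:2}--\ref{as:4}, $\nabla F$ exists and is $2\kappa L$-Lipschitz. Moreover,
\begin{gather*}
\|\nabla F(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|,\qquad \|\nabla_yf(x,y)\|^2\le2LH(x,y),\\
H(x,y)\le2H(x',y)+3\kappa L\|x-x'\|^2 .
\end{gather*}
\end{lemma}
\begin{proof}
We use two known consequences of smoothness and the PL condition. First, $\dist(y,Y^*(x))\le\|\nabla_yf(x,y)\|/\mu$ \cite[Theorem 2 and Appendix A]{karimi}. Second, $F$ is differentiable, with $\nabla F(x)=\nabla_xf(x,y^*)$ for every $y^*\in Y^*(x)$ \cite[Lemma A.5]{nouiehed}. Together they give the first inequality. Applying it with $y\in Y^*(x')$ gives $\|\nabla F(x)-\nabla F(x')\|\le(\kappa+1)L\|x-x'\|$.

A nonnegative function $h$ with $M$-Lipschitz gradient satisfies $\|\nabla h\|^2\le2Mh$, and hence $h(a)\le2h(a')+M\|a-a'\|^2$. Apply this to $H(x,\cdot)$ with $M=L$ and to $H(\cdot,y)$ with $M=3\kappa L$.
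\end{proof}

The next lemma is the median device of \cite{nemirovski}.
\begin{lemma}\label{lem:2}
Suppose client $i$ can draw independent copies of a random vector $Z^i$ with $\E\|Z^i-\E Z^i\|^2\le\varsigma^2$. Given $\gamma>0$ and an integer $\ell\ge1$, the clients can estimate $\frac1m\sum_i\E Z^i$ within $\gamma$, with probability at least $1-e^{-\ell/8}$. This takes $\ell$ averagings and at most $\ell(1+36\varsigma^2/(m\gamma^2))$ draws per client.
\end{lemma}
\begin{proof}
Form $\ell$ independent network averages, each from $1+\lfloor36\varsigma^2/(m\gamma^2)\rfloor$ draws per client. Return the first one that lies within $2\gamma/3$ of more than half of them, or zero if there is none. By Chebyshev's inequality, each average has error at most $\gamma/3$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do, with probability at least $1-e^{-\ell/8}$. In that event some average is returned, and it lies within $2\gamma/3$ of an accurate one.
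\end{proof}

\section{Decentralized Nonconvex-PL Minimax Optimization}
We now describe DMS-GDA, which is stated in Algorithm~\ref{alg:1}. It applies Lemma~\ref{lem:2}, always with fresh samples, in three ways:
\begin{center}
\begin{tabular}{l|l|l}
Call & $Z^i$ & $\varsigma$\\\hline
$\Grad(q;\gamma)$ & $\nabla f^i(q;\xi^i)$ & $\sigma$\\
$\Diff(q,q';\gamma)$ & $\nabla f^i(q;\xi^i)-\nabla f^i(q';\xi^i)$ & $\min\{2\sigma,L\|q-q'\|\}$\\
$\Seg(q,q';\gamma)$ & $\nabla f^i(q'+\zeta(q-q');\xi^i)-\nabla f^i(q';\xi^i)$ & $L\|q-q'\|$
\end{tabular}
\end{center}
Here $\zeta$ is uniform on $[0,1]$ and is drawn anew with each sample. A call is \emph{accurate} if its error is at most its last argument.

A parameter $\Lambda\ge1$ sets the resolution of the search. Put
\[
K=\max\{0,\lfloor\log_2(\Lambda/3)\rfloor\},\quad r_k=D2^{-k},\quad\delta=r_K,\quad\gamma_k=L\delta^2/r_k,\quad N=\lceil4\kappa\rceil .
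\]
Let $\mathcal X_0=\{x_0\}$. For $1\le k\le K$, let $\mathcal X_k$ be a maximal $r_k$-separated subset of the ball of radius $D$ around $x_0$. Each $\mathcal X_k$ is an $r_k$-net of this ball, and $|\mathcal X_k|\le(3\cdot2^k)^d$ by comparing volumes. The \emph{parent} of $x\in\mathcal X_k$ is a nearest point of $\mathcal X_{k-1}$. For the descent phase, put
\[
\Delta_K=90(K+1)\kappa^{3/2}L\delta^2,\quad\gamma=\frac{\epsilon}{44\kappa},\quad\eta=\frac\gamma L,\quad T=\Big\lceil\frac{\Delta_K}{2\eta\gamma}\Big\rceil,\quad\gamma'=\frac{\gamma}{2+\log_2T}.
\]
The algorithm makes at most $S=(N+2)K\Lambda^d+T+2$ calls. Each uses
\[
\ell=\lceil8\ln(2SB_0/\epsilon)\rceil,\qquad\text{where } B_0=1+2\kappa L(2D+T\eta).
\]

\begin{algorithm}[t]
\caption{DMS-GDA}\label{alg:1}
\begin{algorithmic}[1]
\STATE Give $x_0\in\mathcal X_0$ the record $(q_0,\Grad(q_0;\gamma_0),0)$.
\FOR{$k=1,\dots,K$ and each $x\in\mathcal X_k$}
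\STATE Let $(q',g',\phi')$ be the record of the parent of $x$, with $q'=(x',y')$. Set $y=y'$.
\STATE Repeat $N$ times: $y\leftarrow y+\frac1L\big[g'+\Diff((x,y),q';\gamma_k/2)\big]_y$.
\STATE Set $q=(x,y)$ and $g=g'+\Diff(q,q';\gamma_k/2)$.
\STATE Set $\phi=\phi'+\langle g'+\Seg(q,q';\gamma_k/2),\,q-q'\rangle$. Give $x$ the record $(q,g,\phi)$.
\ENDFOR
\STATE Let $\hat q_0=(\hat x_0,\hat y_0)$ be the point of a level-$K$ record with the smallest $\phi$.
\FOR{$t=0,\dots,T$}
\STATE If $t=0$, set $g^0=\Grad(\hat q_0;\gamma')$. Otherwise set $g^t=g^{t'}+\Diff(\hat q_t,\hat q_{t'};\gamma')$, where $t-t'$ is the largest power of two dividing $t$.
\STATE If $\|g^t_y\|>4\gamma$, set $\hat q_{t+1}=(\hat x_t,\ \hat y_t+\eta g^t_y/\|g^t_y\|)$.
\STATE Otherwise, if $\|g^t_x\|>16\kappa\gamma$, set $\hat q_{t+1}=(\hat x_t-\eta g^t_x/\|g^t_x\|,\ \hat y_t)$.
\STATE Otherwise, stop and return $\xout=\hat x_t$.
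\ENDFOR
\STATE \textbf{Safeguard:} return $\xout=x_0$ if the last loop runs out, or if a call on some level $k$ is about to be made at two points more than $42\kappa^{3/2}r_k$ apart.
\end{algorithmic}
\end{algorithm}

A record holds a point $q$, an estimate $g$ of $\nabla f(q)$, and an estimate $\phi$ of $f(q)-f(q_0)$. Line 4 starts the dual ascent from the parent's dual point. This keeps $q$ within $O(r_k)$ of $q'$ even if $Y^*(x)$ is large, which is why $p$ does not enter the cost.

Line 6 recovers a difference of values by integrating gradients over a segment of length $O(r_k)$. A gradient error of order $\delta^2/r_k$ then causes a value error of order $\delta^2$. The many fine nodes therefore need only small batches, and large batches are confined to the few coarse nodes. Lines 10--13 finish the work from the best record.

\section{Convergence Analysis}
This section states the guarantees for DMS-GDA and the lower bounds. The proofs are in the Appendix. Both phases of the algorithm are measured by the Lyapunov function
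\[
\Phi(x,y)=F(x)+H(x,y)=2F(x)-f(x,y)\ \ge\ F^* .
\]

\begin{lemma}\label{lem:3}
Under Assumptions~\ref{as:1}--\ref{as:5}, if all calls are accurate, then the search does not trigger the safeguard, and $\Phi(\hat q_0)-F^*\le\Delta_K$.
\end{lemma}
\begin{lemma}\label{lem:4}
Under the same conditions, the algorithm stops at line 13, and $\|\nabla F(\xout)\|\le\epsilon/2$.
\end{lemma}

Below, $\tilde O$ hides a fixed polynomial in $L$, $1/L$, $\kappa$, $\sigma$, $D$ and $\log(2\Lambda^d/\epsilon)$. It hides no other dependence on $d$, $p$, $m$ or $\mathcal G$.

\begin{theorem}\label{th:1}
Let Assumptions~\ref{as:1}--\ref{as:5} hold, and let $0<\epsilon\le1$ and $\Lambda\ge1$. Then $\E\|\nabla F(\xout)\|\le\epsilon$. On every run, each client evaluates at most
\begin{align}\label{eq:cost}
\tilde O\Big(\Lambda^d+\frac1{\Lambda^2\epsilon^2}+\frac1m\Big(\Lambda^4+\frac1{\epsilon^2}+\frac1{\Lambda^2\epsilon^3}\Big)\Big)
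\end{align}
stochastic gradients, and there are $\tilde O\big(\diam(\mathcal G)(\Lambda^d+\Lambda^{-2}\epsilon^{-2})\big)$ communication rounds. In particular, $\Lambda=\epsilon^{-3/(\max\{d,4\}+2)}$ gives the gradient complexity
\[
\tilde O\big(\epsilon^{-\max\{2,\ 3d/(d+2)\}}\big).
\]
\end{theorem}

\begin{remark}
With $n$ stochastic gradients per client, the error is $\tilde O(n^{-1/2})$ for $d\le4$ and $\tilde O(n^{-1/3-2/(3d)})$ for $d\ge4$. The rate in \cite{huang} is $O(n^{-1/3})$. For $d\ge2$, the alternative choice $\Lambda=\epsilon^{-2/(d+2)}$ gives
\[
\tilde O\big(m^{-1}\epsilon^{-3+\frac4{d+2}}+\epsilon^{-2+\frac4{d+2}}\big)\ \text{gradients per client},\qquad\tilde O\big(\diam(\mathcal G)\,\epsilon^{-2+\frac4{d+2}}\big)\ \text{rounds}.
\]
This keeps the linear speedup and improves both exponents of \cite{dream,dgdavr}.
\end{remark}

\begin{remark}\label{re:2}
If $D$ is unknown, use $D=\ln(3/\epsilon)$. This changes only logarithmic factors, and it is valid for all small $\epsilon$ on every instance that has a solution. Also, $d$ enters the proof only through $|\mathcal X_k|$. Suppose $x^*$ lies in a known subset of the ball that has $r_k$-nets of size at most $(3\cdot2^k)^{d_0}$, with $d_0\ge1$. Then Theorem~\ref{th:1} holds with $d_0$ in place of $d$.
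\end{remark}

For the lower bounds we use the two-point oracle of \cite{arjevani}. At each step an algorithm chooses a client and two points, and receives the stochastic gradients at both points for one fresh sample. The algorithm may be randomized, may query anywhere, and may communicate for free. DM-GDA and DMS-GDA both fit this model.

\begin{theorem}\label{th:2}
There are absolute constants $L,\sigma,c,\epsilon_0>0$ with the following property. Fix $\epsilon\le\epsilon_0$, a connected graph, $p=\mu=1$, $q_0=0$ and $D=4$. Suppose that an algorithm uses at most $Q$ samples in total and achieves $\E\|\nabla F(\xout)\|\le\epsilon$ on every instance of primal dimension $d$ that satisfies Assumptions~\ref{as:2}--\ref{as:5}. Then:
\begin{itemize}
\item[(a)] $Q\ge c\,\epsilon^{-2}$ for every $d\ge1$.
\item[(b)] $Q\ge c\,\epsilon^{-3d/(d+2)}$ for every $d\ge42$.
\item[(c)] If Assumption~\ref{as:5} is replaced by $F(x_0)-\inf F\le2$ and $H(q_0)=0$, then $Q\ge c\,\epsilon^{-3}$ for every $d\ge42$.
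\end{itemize}
\end{theorem}

\begin{remark}
On a fixed network, Theorems~\ref{th:1} and~\ref{th:2} determine the exponent of $\epsilon$ for $d\le4$ and $d\ge42$. The gain $\epsilon^{6/(d+2)}$ is only a constant once $d$ exceeds $\log(1/\epsilon)$, and part (b) shows that this cannot be avoided. We do not claim optimality for $5\le d\le41$, in $\kappa$, or in communication. As in \cite{arjevani}, the instances in (b) and (c) are smooth in mean square, and not uniformly over samples.
\end{remark}

\section{Conclusion}
We showed that every decentralized nonconvex-PL minimax problem that has a solution can be solved to $\epsilon$-stationarity with $\tilde O(\epsilon^{-\max\{2,\,3d/(d+2)\}})$ stochastic gradients, whatever its dual dimension. This improves the $O(\epsilon^{-3})$ complexity of DM-GDA and its successors for every fixed $d$. The new exponent is optimal for all but finitely many $d$. The range $5\le d\le41$ remains open.

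\appendix
\section{Appendix}
We first analyze DMS-GDA and then construct the hard instances.

\subsection{Convergence Analysis of DMS-GDA Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:3}]
We show by induction that every level-$k$ record satisfies
\begin{align}\label{eq:inv}
H(q)\le\kappa Lr_k^2,\qquad\|g-\nabla f(q)\|\le\gamma_k,\qquad|\phi-f(q)+f(q_0)|\le42k\kappa^{3/2}L\delta^2 .
\end{align}
For $k=0$ this holds because $H(q_0)\le\frac L2\dist(y_0,Y^*(x_0))^2$.

Let $k\ge1$. Since $\|x-x'\|\le r_{k-1}=2r_k$, Lemma~\ref{lem:1} gives $H(x,y')\le20\kappa Lr_k^2$. Since $\gamma_{k-1}=\gamma_k/2$, every gradient estimate in lines 4--5 has error at most $\gamma_k\le Lr_k$. For such an estimate $\tilde g$, smoothness gives
\[
f(x,y+\tilde g_y/L)\ge f(x,y)+\frac1{2L}\big(\|\nabla_yf(x,y)\|^2-\|\tilde g_y-\nabla_yf(x,y)\|^2\big).
\]
By Assumption~\ref{as:4}, one ascent step thus replaces $H$ by at most $(1-1/\kappa)H+Lr_k^2/2$. Hence $H\le20\kappa Lr_k^2$ throughout line 4, and at its end
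\[
H\le(20e^{-4}+\tfrac12)\kappa Lr_k^2\le\kappa Lr_k^2 .
\]
Each step has length at most $(\sqrt{2LH}+\gamma_k)/L\le8\sqrt\kappa\,r_k$. As $N\le5\kappa$, all points in lines 4--6 lie within $42\kappa^{3/2}r_k$ of $q'$. So the safeguard is not triggered.

Finally, $f(q)-f(q')=\langle\int_0^1\nabla f(q'+\zeta(q-q'))\,d\zeta,\ q-q'\rangle$, and line 6 estimates the integral within $\gamma_k$. The error of $\phi$ therefore exceeds that of $\phi'$ by at most $42\kappa^{3/2}r_k\gamma_k=42\kappa^{3/2}L\delta^2$. This proves \eqref{eq:inv}.

Some level-$K$ record has $\|x-x^*\|\le\delta$. Since $\nabla F(x^*)=0$, it satisfies $f(q)\le F(x)\le F^*+\kappa L\delta^2$. By line 8 and \eqref{eq:inv},
\[
\Phi(\hat q_0)=f(\hat q_0)+2H(\hat q_0)\le F^*+\kappa L\delta^2+84K\kappa^{3/2}L\delta^2+2\kappa L\delta^2\le F^*+\Delta_K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:4}]
Passing from $t$ to $t'$ deletes one nonzero binary digit. So $g^t$ is a sum of at most $2+\log_2T$ calls, and $\|g^t-\nabla f(\hat q_t)\|\le\gamma$. A move in line 11 leaves $F$ unchanged and increases $f$ by at least $3\gamma\eta-L\eta^2/2\ge2\gamma\eta$.

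If line 12 is reached, then $\|\nabla_yf(\hat q_t)\|\le5\gamma$. Lemma~\ref{lem:1} gives $\|\nabla F(\hat x_t)-\nabla_xf(\hat q_t)\|\le5\kappa\gamma$, and so $\|\nabla_x\Phi(\hat q_t)-g^t_x\|\le11\kappa\gamma$. The gradient of $\Phi(\cdot,y)$ is $5\kappa L$-Lipschitz. A move in line 12 therefore decreases $\Phi$ by at least $5\kappa\gamma\eta-\frac52\kappa L\eta^2\ge2\gamma\eta$.

Thus every move decreases $\Phi$ by at least $2\gamma\eta$. By Lemma~\ref{lem:3} there are at most $T$ moves, so line 13 is reached. There $\|\nabla F(\hat x_t)\|\le16\kappa\gamma+\gamma+5\kappa\gamma\le\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Lemma~\ref{lem:2} applies to each call conditionally on the past. So some call is inaccurate with probability at most $Se^{-\ell/8}\le\epsilon/(2B_0)$. On every run $\|\xout-x^*\|\le2D+T\eta$, and hence $\|\nabla F(\xout)\|\le B_0$. With Lemma~\ref{lem:4}, this gives $\E\|\nabla F(\xout)\|\le\epsilon$.

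We now count gradients per client. Note that $\Lambda/6\le2^K\le\Lambda$, and that $3\cdot2^K\le\Lambda$ if $K\ge1$. Line 1 costs $\tilde O(1+16^K/m)$. By the safeguard, a call on level $k$ has $\varsigma^2/\gamma_k^2=O(\kappa^316^{K-k})$. The search therefore costs
\[
\tilde O\Big(1+\frac{16^K}m+\sum_{k=1}^K(3\cdot2^k)^d\Big(1+\frac{16^{K-k}}m\Big)\Big)=\tilde O\Big(\Lambda^d+\frac{\Lambda^4}m\Big),
\]
because $(3\cdot2^k)^d16^{K-k}\le\Lambda^{\max\{d,4\}}$.

In the descent phase, at most $T2^{-j}$ indices have $t-t'=2^j$. For these, $\|\hat q_t-\hat q_{t'}\|\le2^j\eta$, so
\[
\varsigma^2\le\min\{4\sigma^2,4^j\gamma^2\}\le2^{j+1}\sigma\gamma .
\]
Summing over $j\le\log_2T$, this phase costs
\[
\tilde O\Big(T+\frac{\sigma^2}{m\gamma^2}+\frac{T\sigma}{m\gamma}\Big).
\]
Since $\delta\le6D/\Lambda$, we have $T=\tilde O(1+\Lambda^{-2}\epsilon^{-2})$, and \eqref{eq:cost} follows. The number of rounds is at most $2\diam(\mathcal G)\ell S$. The last claim follows by substitution.
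\end{proof}

\subsection{Lower Bounds}
In all instances the clients are identical and $f^i(x,y;\xi)=F(x;\xi)-y^2/2$, where $\E F(x;\xi)=F(x)$. So Assumption~\ref{as:4} holds with $\mu=1$, and $H(q_0)=0$.

\begin{proof}[Proof of Theorem~\ref{th:2}(a)]
Take $F(x;\xi)=\frac12\|x\|^2+(a+\xi)x_1$, with $a=\pm5\epsilon$ and $\xi\sim\mathcal N(0,1)$. A sample reveals only $a+\xi$. If $Q\le1/(100\epsilon^2)$, the two laws of the observations have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So for one of the signs, the output has $ax_1\ge0$ with probability at least $1/4$. Then $\E\|\nabla F(\xout)\|\ge5\epsilon/4$.
\end{proof}

For (b) and (c) we build a thin descending trench. Its position is a sum of random \emph{secrets}, each of which costs about $\epsilon^{-2}$ samples to learn. Smoothness limits the depth of a thin trench, so we use the construction twice. Each thin trench ends by disclosing one secret of a wide and deep trench.

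From now on $\theta=2\epsilon$ is smaller than a suitable absolute constant, and $C$ denotes absolute constants.

\paragraph{Building blocks.}
Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. Then $\min\{\psi,1-\psi\}\le\psi'\le2$. The \emph{bump} $b_w(e)=1-\psi(\|e\|/w-1)$ equals $1$ for $\|e\|\le w$ and $0$ for $\|e\|\ge2w$. Its gradient is a nonpositive multiple of $e$, is $C/w^2$-Lipschitz, and satisfies
\begin{align}\label{eq:bump}
\min\{b_w,1-b_w\}\le w\|\nabla b_w\|\le2 .
\end{align}
For $R\ge\theta$ and $\rho\ge0$, put
\[
G_R(\rho)=4\theta\int_\rho^\infty\psi(r/\theta)\big(1-\psi(r/R-4)\big)\,dr .
\]
This function is nonincreasing, lies in $[0,20\theta R]$, vanishes for $\rho\ge5R$, and has slope $-4\theta$ on $[\theta,4R]$. The gradient of $u\mapsto G_R(\|u\|)$ is $C$-Lipschitz and bounded by $4\theta$.

\paragraph{Chains.}
Fix a range $R\ge1$, a width $w\in[\sqrt\theta,1]$, and an amplitude $a\ge\theta R$ with $\beta:=C_0a\le1$. The absolute constant $C_0\ge16$ is chosen in Lemma~\ref{lem:5}. Take secrets $v_1,\dots,v_M\in\R^{10}$ of norm at most $R$. Let $s$ be an auxiliary variable, possibly absent. Take $C^1$ functions $\Pi_0(s)$, \emph{guides} $\Gamma_j(\rho,s)$ and a \emph{depth} $A(t)$ such that:
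\begin{itemize}
\item[(C1)] $|\Gamma_j|\le a$, $\partial_\rho\Gamma_j\ge0$, and $\partial_\rho\Gamma_j(0,s)=0$;
\item[(C2)] if $\|\nabla_s(\Gamma_j(\rho,s)+\Pi_0(s))\|\le\theta$ and $\theta\le\rho\le4R$, then $\partial_\rho\Gamma_j(\rho,s)>\theta$;
\item[(C3)] $0\le A'\le A\le w^2$ on $\R$, and $A'\ge6\beta$ on $[-1,3M+4]$.
\end{itemize}
The variables of the chain are a time $t\in\R$, two registers $z^0,z^1\in\R^{10}$, and $s$. Put $u=z^1-z^0$, $c_0=0$ and $c_j=c_{j-1}+(-1)^{j-1}v_j$. Define
\begin{gather*}
B_j=b_w(z^{j\bmod2}-c_j),\qquad\lambda_j(t)=\psi(t-3j-1),\qquad\alpha_j(t)=\psi(t-3j)-\psi(t-3j-2),\\
B=B_0+\sum_{j=1}^M\lambda_j(t)(B_j-B_{j-1}),\qquad\mathcal C=\{(t,z^0):\|z^0\|\le3Rt\}.
\end{gather*}
(In this subsection $B_0$ is the first bump.) The \emph{chain} is $h=\Pi+U$, where
\begin{align*}
\Pi&=\beta t+\dist((t,z^0),\mathcal C)^2+(\|u\|-R)_+^2+\Pi_0(s),\\
U&=-A(t)B+\sum_{j=1}^M\alpha_j(t)\,\Gamma_j(\|u-v_j\|,s).
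\end{align*}
The \emph{index} of a time $t$ is $j=\min\{M,\max\{1,\lfloor t/3\rfloor\}\}$. At that time $B=(1-\lambda_j)B_{j-1}+\lambda_jB_j$. Only these two bumps and the $j$-th guide contribute to $h$ and $\nabla h$.

\begin{lemma}\label{lem:5}
If $C_0$ is large enough, every point with $\|\nabla h\|\le\theta$ has $t>3M+4$ and $B_M>1/2$.
\end{lemma}
\begin{proof}
Let $j$ be the index of $t$. Let $e^0$ and $e^1$ be the offsets of $z^0$ and $z^1$ from the even-indexed and the odd-indexed center among $c_{j-1},c_j$. Then $u-v_j=e^1-e^0$. If $t\le3$, then $B=b_w(z^0)$. If $t\ge3$, then $3Rt\ge9jR$, while both centers have norm at most $jR$.

Let $(\nu_t,\nu_z)$ be the gradient of $\dist(\cdot,\mathcal C)^2$. Then $\nu_t\le\min\{0,2t\}$, and $\nu_z$ is a nonnegative multiple of $z^0$. If the projection onto $\mathcal C$ is the apex, then $t\le0$ and $\nu_z=2z^0$. Otherwise $|\nu_t|=3R\|\nu_z\|$.

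Put $W^i=-A\nabla_{z^i}B$. This is a nonnegative multiple of $e^i$, and it vanishes unless $\|e^i\|<2w$. With $P=\nabla_u[\alpha_j\Gamma_j(\|u-v_j\|,s)+(\|u\|-R)_+^2]$, we have
\begin{align}\label{eq:forces}
\nabla_{z^1}h=W^1+P,\qquad\nabla_{z^0}h=W^0+\nu_z-P .
\end{align}

\emph{Step 1: $\|u\|\le2R$, and $\|e^1-e^0\|\le\theta$ if $\alpha_j=1$.} We may assume $u\ne v_j$. Put $n=(u-v_j)/\|u-v_j\|$. We claim that $\langle P,n\rangle\le\theta$.

If $W^1=0$ or $\|e^1\|\ge\|e^0\|$, then $\langle W^1,n\rangle\ge0$, and the first identity in \eqref{eq:forces} gives the claim. Otherwise $\|e^0\|>\|e^1\|$, so $\langle W^0,-n\rangle\ge0$. Also $W^1\ne0$ forces $t\ge3$ and $\|z^1-v_j\|\le jR+2w+R\le3Rt$. If $\nu_z\ne0$, then $\|z^0\|>3Rt$, so $\langle z^0,z^0-(z^1-v_j)\rangle\ge0$. Thus $\langle\nu_z,-n\rangle\ge0$, and the second identity gives the claim.

Both terms of $P$ have a nonnegative component along $n$. That of the second term is at least $2(\|u\|-R)_+^2/(\|u\|+R)$. Hence $\|u\|\le2R$, and so $\|u-v_j\|\le3R$. If $\alpha_j=1$, then $\partial_\rho\Gamma_j\le\theta$ and $\nabla_sh=\nabla_s(\Gamma_j+\Pi_0)$. Now (C2) forces $\|u-v_j\|<\theta$.

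\emph{Step 2: the forces from the bump and the cone are both small.} Let $e$ be the offset of a bump that has positive weight in $B$, and put $b=b_w(e)$. If $\lambda_j\in\{0,1\}$, then $B=b$ and $\partial_tB=0$. Otherwise $\alpha_j=1$, so the two offsets differ by at most $\theta$. In both cases, using $A\le w^2$,
\[
|B-b|\le2\theta/w,\qquad|\partial_tB|\le4\theta/w,\qquad\|W^0+W^1+A\nabla b_w(e)\|\le C\theta .
\]
Adding the identities \eqref{eq:forces} gives $\|\nu_z-A\nabla b_w(e)\|\le C\theta$.

The vectors $\nu_z$ and $-A\nabla b_w(e)$ cannot cancel. For $t\le3$, both are nonnegative multiples of $z^0$. For $t\ge3$, if $\nabla b_w(e)\ne0$, then $\|z^0\|\le jR+2w+\|u\|\le3Rt$, so $\nu_z=0$. With \eqref{eq:bump}, we obtain
\begin{align}\label{eq:small}
\|\nu_z\|\le C\theta,\qquad A\min\{b,1-b\}\le C\theta .
\end{align}

\emph{Step 3: the time derivative.} We have $\partial_th=\beta+\nu_t-A'b+E$, where
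\[
|E|\le A'|B-b|+A|\partial_tB|+|\alpha_j'\Gamma_j|\le6w\theta+2a\le8a .
\]
Suppose $b\le1/2$. Then $A'b\le C\theta$ by \eqref{eq:small}. The projection onto $\mathcal C$ is not the apex, since otherwise $t\le0$ and $\|z^0\|\le C\theta\le w$, which gives $b=1$. Hence $|\nu_t|\le CR\theta\le Ca$, and $\partial_th\ge(C_0-C)a$. None of the constants $C$ depends on $C_0$. So for large $C_0$ this exceeds $\theta$, a contradiction.

Thus $b>1/2$. If $t\le-1$, then $\partial_th\le\beta-2+8a<-\theta$. If $-1\le t\le3M+4$, then (C3) gives $\partial_th\le-2\beta+8a<-\theta$. So $t>3M+4$, and there $b=B_M$.
\end{proof}

\paragraph{The hard function.}
Let $\omega=\theta^{5/16}$ and $\Delta\in[\sqrt\theta,1]$. As $\theta\to0$, we have $\theta/\omega=o(\omega^2)$ and $\omega^2=o(\Delta)$. Put
\[
\tau_M(t)=2+\int_{-\infty}^t\psi(r+2)\,\psi(3M+5-r)\,dr .
\]
Then $2\le\tau_M\le12M$ and $0\le\tau_M'\le1$, with $\tau_M'=1$ on $[-1,3M+4]$. Set
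\[
a_1=20\theta,\quad a_2=2\omega^2,\quad\beta_i=C_0a_i,\quad M_1=\Big\lfloor\frac{\omega^2}{144\beta_1}\Big\rfloor,\quad M_2=\Big\lfloor\frac{\Delta}{72\beta_2}\Big\rfloor,
\]
so that $M_1M_2\ge\Delta/(C\theta)$. For $J\le M_2$ and $j\le M_1$, draw \emph{inner secrets} $v_{J,j}$ uniformly from the unit ball of $\R^{10}$. Draw \emph{outer secrets} $\bar v_J$ uniformly from the ball of radius $1/\omega$. All of them are independent.

The $J$-th \emph{inner chain} has range $1$, width $\omega$, amplitude $a_1$, secrets $v_{J,j}$, and no auxiliary variable. All its guides equal $-G_1$, so (C1) and (C2) hold. Its depth depends on a parameter $\rho\ge0$:
\[
A_\rho(t)=6\beta_1\tau_{M_1}(t)+\psi(t-3M_1-3)\,G_{1/\omega}(\rho).
\]
To check (C3), note that $A_\rho\le\omega^2/2+20\theta/\omega\le\omega^2$. The derivative of the first term is at most $A_\rho/2$. The derivative of the second is at most $40\theta/\omega$, and it vanishes unless $t\ge3M_1+3$, where $A_\rho\ge\omega^2/16$. So $A_\rho'\le A_\rho$.

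Write $s\in\R^{21}$ for the variables of an inner chain. Denote its part $\Pi$ by $\Pi_0(s)$, which is the same for all $J$. Denote its part $U$ by $\bar\Gamma_J(\rho,s)$.

The \emph{outer chain} has range $1/\omega$, width $1$, amplitude $a_2$, secrets $\bar v_J$, auxiliary variable $s$, guides $\bar\Gamma_J$, and depth $6\beta_2\tau_{M_2}\le\Delta$. Condition (C3) is clear. We have $|\bar\Gamma_J|\le\omega^2+a_1\le a_2$. In terms of the inner $t$ and $B$,
\[
\partial_\rho\bar\Gamma_J=-\psi(t-3M_1-3)\,G_{1/\omega}'(\rho)\,B\ge0 .
\]
This gives (C1). Under the hypotheses of (C2), Lemma~\ref{lem:5} for the inner chain gives $t>3M_1+4$ and $B>1/2$. Then $\partial_\rho\bar\Gamma_J>2\theta$, so (C2) holds.

Let $h$ be the outer chain. It has $42$ variables, and we extend it to $\R^d$ by ignoring the other coordinates. It has three properties.
\begin{itemize}
\item[(P1)] \emph{$\|\nabla h\|>\theta$ unless the outer time has index $M_2$ and the last outer bump is nonzero.} This is Lemma~\ref{lem:5}.
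\item[(P2)] \emph{$\nabla h$ is $C$-Lipschitz.} The parts $\Pi$ have $C$-Lipschitz gradients. In a chain of width $w$, the function $B\in[0,1]$ has first derivatives $O(1/w)$ and second derivatives $O(1/w^2)$ almost everywhere. The depth and its first derivatives are $O(w^2)$, and its second derivatives are $O(1)$. This includes the derivatives of $A_{\|u-\bar v_J\|}$ in the outer variable $u$. By the product rule, each part $U$ is bounded together with its first two derivatives.
\item[(P3)] \emph{$h\ge-2\Delta$ everywhere, $h(0)\le0$, and $h\le\Delta$ on $\mathcal B$.} Here $\mathcal B\subset\R^d$ is the ball of radius $1/2$ around the point whose two times equal $1$ and whose other coordinates vanish. Indeed, $\beta t+\dist((t,z^0),\mathcal C)^2\ge-\beta^2/4$, and the outer $U$ is at least $-\Delta-a_2$. At $0$ and on $\mathcal B$, all squared penalties vanish and the outer $U$ is nonpositive.
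\end{itemize}

For (c), take $\Delta=1$ and $F=h$. For (b), take $\Delta=\theta^{6/(d+2)}/16$, draw $x^\sharp$ uniformly from $\mathcal B$ independently of the secrets, and put
\[
F(x)=h(x)-4\Delta\,b_{\sqrt\Delta}(x-x^\sharp).
\]
We call the added bump the \emph{needle}. The gradient of $F$ is still $C$-Lipschitz. By (P3), $F(x^\sharp)\le-3\Delta$, while $F\ge-2\Delta$ off the support of the needle. So $F$ attains its minimum in that support, and Assumption~\ref{as:5} holds with $D=4$.

\paragraph{The noise.}
Let $\pi_k=\theta^28^k$, and let $k_0$ be the least $k$ with $\pi_k\ge1$. Then $2^{-k_0}\ge\theta$. For $0\le k<k_0$, put $E_k=G_{2^{-k}}-G_{2^{-k-1}}$. The derivative of $E_k$ is supported in $[2\cdot2^{-k},5\cdot2^{-k}]$, where $\psi(r/\theta)=1$. So $E_k(\|\cdot\|)$ and its gradient are bounded by $C\theta$, and the gradient is $C\theta2^k$-Lipschitz.

Let $\xi$ be uniform on $[0,1]$. Define $F(\cdot;\xi)$ by replacing $G_1$ in every inner guide with
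\[
G(\cdot;\xi)=G_{2^{-k_0}}+\sum_{k<k_0}\frac{\mathbf 1\{\xi\le\pi_k\}}{\pi_k}\,E_k .
\]
This is unbiased. The bounds on $E_k$ survive multiplication by the weights $\alpha$ of the two chains and summation over $(J,j)$, because only one pair is active at each point. By Minkowski's inequality, the standard deviation of the gradient noise and its mean-squared Lipschitz constant are both at most
\[
\sum_kC\theta2^k/\sqrt{\pi_k}=C\sum_k2^{-k/2}<\infty .
\]
Thus Assumptions~\ref{as:2} and~\ref{as:3} hold with absolute constants. Moreover, $G(\cdot;\xi)$ vanishes beyond the radius $r(\xi)=5\cdot2^{-\min\{k\ge0:\,\xi\le\pi_k\}}$, and
\begin{align}\label{eq:charge}
\E\,r(\xi)^{10}\le\sum_{k\ge0}\pi_k5^{10}2^{-10k}\le C\theta^2 .
\end{align}

\begin{proof}[Proof of Theorem~\ref{th:2}(b) and (c)]
Suppose $Q\le c_1\Delta\theta^{-3}$ for a small absolute constant $c_1$. We fix the internal randomness of the algorithm and run it against the following ideal oracle.

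Initially all secrets are \emph{closed}, and every inner secret has charge $0$. After the algorithm chooses its two points, the oracle draws $\xi$ and treats the points in turn. Let $J$ and $j$ be the indices of the outer and inner times of the point, and let $u$ be the difference of its inner registers. If $v_{J,j}$ is closed, the oracle adds $r(\xi)^{10}$ to its charge. It then \emph{opens} $v_{J,j}$ if the charge exceeds $1/2$ or if $\|u-v_{J,j}\|\le r(\xi)$. An outer secret $\bar v_J$ is opened once all $v_{J,1},\dots,v_{J,M_1}$ are open.

Call a bump closed if its center involves a closed secret. The needle is always closed. The oracle answers with the gradients of $F(\cdot;\xi)$ after deleting all closed bumps and all inner guides whose secret is closed.

Let the \emph{history} consist of the seeds, the opening decisions and the values of the open secrets. The answers are functions of the history. Indeed, apart from the outer bumps, $\bar v_J$ occurs only in a term multiplied by the last bump of the $J$-th inner chain, which is closed as long as $\bar v_J$ is.

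The history constrains a closed inner secret only by excluding some balls, whose total relative volume is at most its charge. So, given the history, the closed secrets and $x^\sharp$ are independent. Each closed inner secret is uniform on at least half of its ball. The closed outer secrets and $x^\sharp$ keep their original laws.

\emph{Few secrets are opened.} The number of secrets opened because of their charge is at most twice the total charge. Given $\xi$ and the earlier history, a test $\|u-v_{J,j}\|\le r(\xi)$ succeeds with probability at most $2r(\xi)^{10}$. By \eqref{eq:charge}, the expected number of opened inner secrets is at most $CQ\theta^2\le Cc_1\Delta/\theta$. For small $c_1$, this is at most $M_1M_2/8$. By Markov's inequality, all of them are opened with probability at most $1/8$.

\emph{Closed bumps are not hit.} At most four chain bumps, two inner and two outer, are attached to the indices $(J,j)$ of a point. Say that a \emph{hit} occurs if a query point, when it is answered, or the output lies in the support of the needle or of a closed bump attached to it.

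The center of a closed chain bump is plus or minus a closed secret, added to a conditionally independent vector. So each such bump is hit with conditional probability at most $2(2\omega)^{10}$. Over all $2Q+1$ points, the total probability is at most $C\theta^{-3}\theta^{25/8}\le1/8$. In case (b), the needle is hit with probability at most
\[
(2Q+1)(4\sqrt\Delta)^d=(2Q+1)\,\theta^{3d/(d+2)}\le1/8 .
\]

With probability at least $5/8$, therefore, there is no hit and some secret stays closed. In that event every deleted term has zero gradient at the point where it was deleted. So the run coincides with the run against the true oracle. The last outer bump is closed, and neither it nor the needle is hit by the output. By (P1), $\|\nabla F(\xout)\|>\theta$.

Averaging over the internal randomness, some fixed instance has $\E\|\nabla F(\xout)\|\ge5\theta/8>\epsilon$. Hence a successful algorithm needs $Q>c_1\Delta\theta^{-3}$. The two choices of $\Delta$ give (b) and (c).
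\end{proof}

\end{document}
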